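# Critical dimension in the Fisher, Wilks and Bernstein–von Mises theorems beyond exponential moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the moment conditions of Spokoiny (2013) can be weakened. We consider i.i.d. models with a bounded $p$-dimensional parameter set, a smooth and identifiable expected log-likelihood, and a uniform prior. The score, and the Hessian at each fixed parameter point, have tails $\exp(-t^\alpha)$ with $0<\alpha\le1$. Over this class, with misspecification allowed, the critical dimension is $n^\alpha$ for consistency of the MLE, $n^{\alpha\wedge1/2}$ for the Fisher and Bernstein–von Mises (BvM) theorems, and $n^{\alpha\wedge1/3}$ for the Wilks expansion. Upper bounds and counterexamples match without logarithmic loss. Correct specification leaves the Fisher and Wilks thresholds unchanged. It does change the BvM threshold for $\alpha<1/3$, where $p^3/n\to0$ becomes necessary and sufficient.

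*AMS Subject Classification:* Primary 62F15. Secondary 62F12.

## 1 Introduction

The Fisher, Wilks and Bernstein–von Mises theorems all rest on a quadratic approximation of the log-likelihood. They describe its maximizer, its maximum, and the posterior that it generates. When the dimension $p$ grows with the sample size $n$, each theorem has a *critical dimension* beyond which it can fail.

Spokoiny (2013) treats the three theorems under one list of conditions, which permits misspecification and requires no concavity. For i.i.d. data, that paper obtains consistency for $p\ll n$, the Fisher expansion for $p^2\ll n$, and the Wilks and BvM theorems for $p^3\ll n$. Credible sets built from the posterior mean and covariance are justified for $p^4\ll n$. The stochastic assumptions are exponential moments of the score and of the Hessian *at each fixed parameter point*. Remark 2.2 there presents them as a modest strengthening of the usual finite moment assumptions.

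We show that these moments govern the critical dimension. With tails $\exp(-t^\alpha)$ in place of exponential tails, a new barrier appears at $p\asymp n^\alpha$. Above it, a single observation can create a dominant spurious peak of the likelihood. The pointwise conditions do not detect the peak, because it covers any fixed point with probability exponentially small in $p$. Below the barrier, the Fisher and Wilks rates survive, and the conditions $p^3\ll n$ and $p^4\ll n$ for the posterior both improve to $p^2\ll n$. Thus the exponent $\alpha=1$ can be lowered to exactly $1/2$ for the Fisher expansion and exactly $1/3$ for the Wilks expansion without shrinking their ranges of dimensions.

The set-up is as follows. Let $\boldsymbol Y=(Y_1,\dots,Y_n)$ be i.i.d. with law $P$, and let $(P_\theta,\ \theta\in\Theta\subset\mathbb R^p)$ be a dominated family. The family, $P$ and $p$ may depend on $n$. Throughout, $n\to\infty$ and $p/n\to0$. After an affine change of the parameter, the best parametric fit is $\theta^*=0$ and the information matrix of one observation is $I$.

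Write $\ell(y,\theta)$ for the log-likelihood ratio of $P_\theta$ to $P_0$, and put
$$L(\theta)=\sum_{i=1}^n\ell(Y_i,\theta),\qquad \tilde\theta\in\operatorname*{argmax}_{\Theta}L,\qquad \xi=n^{-1/2}\nabla L(0),\qquad \breve\theta=n^{-1/2}\xi .$$
The posterior $\Pi(\cdot\mid\boldsymbol Y)$ for the uniform prior has density proportional to $e^{L}$ on $\Theta$. The errors in the three theorems are
$$\mathcal E_F=|\sqrt n\,\tilde\theta-\xi|,\qquad \mathcal E_W=\bigl|2L(\tilde\theta)-|\xi|^2\bigr|,\qquad \mathcal E_B=\operatorname{TV}\bigl(\Pi(\cdot\mid\boldsymbol Y),\mathcal N(\breve\theta,I/n)\bigr).$$

Section 2 states the conditions, the upper bounds and the examples, and compares them with earlier work. Section 3 contains the proofs. The Appendix collects the general inequalities that they use.

## 2 Main results

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $B(x,h)$ a closed ball, and $B(h)=B(0,h)$.

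### 2.1 Conditions

Fix $\alpha\in(0,1]$ and $K\ge1$. Let $\Theta$ be compact with $B(1/K)\subset\Theta\subset B(K)$. Suppose that $\ell(Y,\cdot)$ is $P$-a.s. a $C^2$ function on $\mathbb R^p$, and that its expectation is also $C^2$. Put
$$\zeta(\theta)=\ell(Y,\theta)-\mathbb E\ell(Y,\theta),\qquad s=\nabla\zeta(0),\qquad X(\theta)=\nabla^2\zeta(\theta).$$

**$(\mathcal L_0)$** $\ \|\nabla^2\mathbb E\ell(Y,\theta)+I\|\le K|\theta|$ for $|\theta|\le1/K$.

**$(\mathcal L)$** $\ -\mathbb E\ell(Y,\theta)\ge|\theta|^2/K$ for $\theta\in\Theta$.

**$(E_\alpha)$** The variables $s$ and $X(\theta)$ are centred. For all unit vectors $a,a'$ and all $\theta\in\mathbb R^p$,
$$\mathbb E\exp\bigl(|a^\top s/K|^\alpha\bigr)\le2,\qquad \mathbb E\exp\bigl(|a^\top X(\theta)a'/K|^\alpha\bigr)\le2 .$$

Let $\mathcal M(\alpha,K)$ be the class of these models. The *correctly specified* subclass $\mathcal M_0(\alpha,K)$ consists of those with $P=P_0$ and $\operatorname{Var}s=I$.

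**Remark 2.1.** The case $\alpha=1$ is the regular i.i.d. case of Spokoiny (2013) with a compact parameter set. In the notation of that paper, $\omega\asymp n^{-1/2}$, $\mathtt g\asymp\sqrt n$, $\delta(\mathtt r)\asymp\mathtt r/\sqrt n$, and $\mathtt b(\mathtt r)$ is constant. As there, the conditions concern only the true law $P$. Our bounds are stated in probability, without exponential deviation estimates.

### 2.2 Properties of the MLE

**Theorem 2.1.** *There is $c=c(\alpha,K)>0$ such that $|\tilde\theta|=O_{\mathbb P}(\sqrt{p/n})$ for every sequence of models in $\mathcal M(\alpha,K)$ with $p\le cn^\alpha$. If also $p^2/n\to0$, then*
$$\mathcal E_F=O_{\mathbb P}(p/\sqrt n),\qquad \mathcal E_W=O_{\mathbb P}\bigl(\sqrt{p^3/n}\bigr).$$

**Remark 2.2.** A uniform bound on the gradient over the whole local ball gives the Fisher error $p/\sqrt n+p^{1/\alpha+1/2}/n$. This does not reach $p\asymp n^\alpha$. Our proof uses the fact that the few observations with large Hessians have little influence on $\breve\theta$.

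### 2.3 A Bernstein–von Mises theorem

Let $\bar\vartheta$ and $\mathfrak S^2$ be the posterior mean and covariance.

**Theorem 2.2.** *There is $c=c(\alpha,K)>0$ such that, for every sequence of models in $\mathcal M(\alpha,K)$ with $p\le cn^\alpha$ and $p^2/n\to0$,*
$$\mathcal E_B+\sqrt n\,|\bar\vartheta-\breve\theta|+\|n\mathfrak S^2-I\|_{\rm Frob}+\operatorname{TV}\bigl(\Pi(\cdot\mid\boldsymbol Y),\mathcal N(\bar\vartheta,\mathfrak S^2)\bigr)=O_{\mathbb P}(p/\sqrt n).$$

Under correct specification, the normalization of $P_\theta$ limits the total mass of spurious peaks. This gives a second sufficient condition, which does not involve $\alpha$.

**Theorem 2.3.** *For every sequence of models in $\mathcal M_0(\alpha,K)$ with $p^3/n\to0$, we have $\mathcal E_B\to0$ in probability.*

### 2.4 Critical dimension. Examples

In this section $K_0$ and $C_0$ are sufficiently large constants depending only on $\alpha$, and $n$ is large. We write "whp" for "with probability tending to one". The score is exactly standard normal in all three examples.

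**Theorem 2.4.** *If $p\ge C_0n^\alpha$, there are models in $\mathcal M(\alpha,K_0)$ for which*
$$|\tilde\theta|\ge0.3\quad\text{whp},\qquad \Pi(B(0.3)\mid\boldsymbol Y)\to0\quad\text{in probability}.$$
*In these models $\mathcal E_F,\mathcal E_W\to\infty$ and $\mathcal E_B\to1$ in probability.*

The next example is correctly specified. One observation consists of a Gaussian vector and a Poisson process with a faint source at the unknown location.

**Theorem 2.5.** *Let $p\ge C_0n^\alpha$ and $\Delta=\sqrt{p^3/n}$. There are models in $\mathcal M_0(\alpha,K_0)$, with mutually equivalent laws $P_\theta$ and $C^\infty$ log-likelihoods, for which whp*
$$\mathcal E_F\ge\sqrt p/10,\qquad \mathcal E_W\ge8p,$$
*and for which*
$$\inf_{x\in\mathbb R^p}\operatorname{TV}\bigl(\Pi(\cdot\mid\boldsymbol Y),\mathcal N(x,I/n)\bigr)\ge\frac{\Delta}{1+\Delta}-o_{\mathbb P}(1).$$

For $C_0n^\alpha\le p\ll n^{1/3}$, this posterior is asymptotically normal by Theorem 2.3, although both the Fisher and the Wilks expansions fail.

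The remaining barriers come from smoothness. The following is a simple version of the cubic examples of Andresen and Spokoiny (2014) and Andresen (2014).

**Proposition 2.6.** *If $p\to\infty$, there are models in $\mathcal M_0(\alpha,K_0)$ for which whp*
$$\mathcal E_F\ge\frac p{2\sqrt n},\qquad \mathcal E_W\ge\frac12\sqrt{\frac{p^3}n},\qquad \mathcal E_B\ge\frac14\tanh\frac p{2\sqrt n}.$$

Say that a theorem *holds on a class* if its error tends to zero in probability along every sequence of models from the class. The results above combine as follows.

**Corollary 2.7.** *Let $K\ge K_0$ and $p=\lfloor n^\beta\rfloor$ with $0<\beta<1$. The MLE is consistent on $\mathcal M(\alpha,K)$ for $\beta<\alpha$, and not for $\beta>\alpha$. Each theorem in the table holds if $\beta$ is below the corresponding entry and fails if $\beta$ is above it.*

| Class | Fisher | Wilks | BvM |
|---|---|---|---|
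| $\mathcal M(\alpha,K)$ | $\alpha\wedge\frac12$ | $\alpha\wedge\frac13$ | $\alpha\wedge\frac12$ |
| $\mathcal M_0(\alpha,K)$ | $\alpha\wedge\frac12$ | $\alpha\wedge\frac13$ | $(\alpha\vee\frac13)\wedge\frac12$ |

For general sequences $p=o(n)$, only the window $cn^\alpha<p<C_0n^\alpha$ can be left undecided. In particular, for $\alpha\ge1/2$ the BvM theorem holds on either class if and only if $p^2/n\to0$. For $\alpha<1/3$ it holds on $\mathcal M_0(\alpha,K)$ if and only if $p^3/n\to0$.

**Remark 2.3.** The construction for Theorem 2.4 gives inconsistency as soon as $p/\log n\to\infty$. Conditions $(\mathcal L_0)$ and $(\mathcal L)$ still hold, and every fixed moment of $\|X(\theta)\|$ tends to zero uniformly in $\theta$. So boundedness of all pointwise moments does not guarantee any polynomial range of dimensions.

We now compare these results with the literature. The BvM rate $p/\sqrt n$ was obtained, up to model-dependent factors, by Katsevich (2023a) for generalized linear and multinomial models. Katsevich (2023b) gives lower bounds of this order for the Laplace approximation. These works, like Kasprzak, Giordano and Broderick (2025) and Katsevich and Spokoiny (2025), control the variation of the sample Hessian uniformly over a neighbourhood. Theorem 2.2 requires only pointwise moments. We take from this line of work the idea of using the gradient of the remainder in place of its size.

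Panov and Spokoiny (2015) give a Poisson example in which the BvM theorem fails at $p\asymp n^{1/3}$. Each coordinate there is estimated from only $n/p$ observations, so the analogue of $K$ grows with $p$. In Theorem 2.5 the constant $K$ is fixed and the failure is caused by the tails.

Narrow likelihood peaks are a classical source of inconsistency (Ferguson, 1982). Bariletto, Flores and Walker (2025) give a fixed-dimensional model with an inconsistent MLE and a consistent posterior. The use of moments of order larger than the dimension goes back to Ibragimov and Khas'minskii (1981). To our knowledge, the barrier $n^\alpha$ and the matching upper bounds are new.

## 3 Some auxiliary results and proofs

Constants $C$ and $c_1>0$ depend only on $\alpha,K$, and $C_R$ may also depend on $R$. All bounds are for large $n$. The vectors $\gamma,\gamma_0,\gamma_1,\dots$ are standard normal, independent of each other and of the data. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, $\varphi=\varphi_1$, and $\|\cdot\|_k$ for the $L^k$ norm. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
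$$\eta=\sqrt{p/n},\qquad q=8p .$$

Call a random variable $x$ *$\alpha$-bounded* if $\|x\|_k\le Ck^{1/\alpha}$ for all $k\ge1$. Up to the constant, this is equivalent to $\mathbb E\exp(|x/C|^\alpha)\le2$. By Minkowski's inequality, averages of such variables are $\alpha$-bounded. So is $|v|/\sqrt p$ if every coordinate of $v$ is.

Independent centred $\alpha$-bounded variables satisfy
$$\Bigl\|\sum_{i=1}^nx_i\Bigr\|_k\le C\bigl(\sqrt{kn}+k^{1/\alpha}\bigr),\qquad k\ge2; \tag{3.1}$$
see Hitczenko, Montgomery-Smith and Oleszkiewicz (1997), or Theorem 3.1 of Kuchibhotla and Chakrabortty (2018). A $1/4$-net of the unit sphere with at most $9^p$ points shows that, for $k\ge p$, a random vector $v$ and a symmetric random matrix $A$,
$$\bigl\||v|\bigr\|_k\le18\sup_{|a|=1}\|a^\top v\|_k,\qquad \bigl\|\|A\|\bigr\|_k\le18\sup_{|a|=1}\|a^\top Aa\|_k. \tag{3.2}$$

Let $\zeta_i,s_i,X_i$ correspond to $Y_i$. Then $\breve\theta=n^{-1}\sum_i s_i=O_{\mathbb P}(\eta)$, and
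$$L(\theta)/n=\breve\theta^\top\theta-|\theta|^2/2+D(\theta)+Z(\theta), \tag{3.3}$$
where
$$D(\theta)=\mathbb E\ell(Y,\theta)+|\theta|^2/2,\qquad Z(\theta)=n^{-1}\sum_i\{\zeta_i(\theta)-s_i^\top\theta\}.$$
By $(\mathcal L_0)$, the $j$-th derivative of $D$ has norm at most $K|\theta|^{3-j}$ on $B(1/K)$, for $j=0,1,2$. Define
$$N(x,h)=\bigl(\mathbb E_\gamma\|\nabla^2Z(x+h\gamma/\sqrt p)\|^q\bigr)^{1/q}.$$
Lemma A.1 gives
$$|\nabla Z(\theta)-\nabla Z(\theta')|\le6hN(x,h),\qquad \theta,\theta'\in B(x,h). \tag{3.4}$$

The variables $|s_i|/\sqrt p$ and $s_i^\top s_j/|s_j|$, $i\ne j$, are $\alpha$-bounded. Choose a power $\Lambda\ge\log n$ of $\log n$ so that each exceeds $\sqrt\Lambda$ in absolute value with probability at most $n^{-4}$. Then the event
$$\Omega=\bigl\{|\breve\theta|\le1,\ \ |s_i|^2\le p\Lambda\text{ for all }i,\ \ |s_i^\top s_j|\le\sqrt p\,\Lambda\text{ for all }i\ne j\bigr\}$$
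holds whp.

Finally, the *grid* is the set of radii $h=2^j\eta$, $j\in\mathbb Z$, lying in $[\eta^2/2,4K]$. It has $O(\log n)$ elements. For every $t\in[0,2K]$ there is a grid radius $h$ with $t\le h\le2t+\eta^2$.

### 3.1 Concentration of the MLE

By (3.1) and (3.2), $\|N(0,h)\|_q\le C\rho$ with $\rho=\eta+p^{1/\alpha}/n$. Hence
$$\mathbb P\{N(0,h)>1/(24K)\}\le(C\rho)^{8p}.$$
If $p\le cn^\alpha$ with $c$ small, this is at most $1/n$. Indeed, $C\rho\le1/e$ suffices when $p\ge\log n$, and $\rho\le n^{-1/3}$ otherwise.

Take a union bound over the grid and use (3.4) with $\nabla Z(0)=0$. This shows that whp $|Z(\theta)|\le(|\theta|+\eta)|\theta|/(2K)$ on $\Theta$. With $(\mathcal L)$ we obtain whp
$$L(\theta)/n\le|\theta|(|\breve\theta|+\eta)-|\theta|^2/(2K),\qquad\theta\in\Theta. \tag{3.5}$$
Since $L(\tilde\theta)\ge0$, it follows that $|\tilde\theta|=O_{\mathbb P}(\eta)$. We also get $\sup_{B(\eta)}|L|=O_{\mathbb P}(p)$.

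### 3.2 The Hessian near the random point $\breve\theta$

**Proposition 3.1.** *For each $\varepsilon>0$ there is $c\in(0,1]$ with the following property. If $p^2\le n$ and $p\le cn^\alpha$, then whp $N(\breve\theta,h)\le\varepsilon$ for all grid radii $h$.*

*Proof.* Fix a grid radius $h$ and a unit vector $a$. Put
$$\sigma=h/\sqrt p\ge\sqrt p/(2n),\qquad T=\breve\theta+\sigma\gamma,\qquad x_i(\theta)=a^\top X_i(\theta)a,\qquad M=n^{1/3}.$$
By Lemma A.2(a) with $\sigma'=1$, on $\Omega$,
$$\varphi_\sigma(\theta-\breve\theta)\le n^{2p}\varphi_{\sqrt{1+\sigma^2}}(\theta). \tag{3.6}$$

*Small values.* Let $x_i'=x_i1\{|x_i|\le M\}$ and $m=q\lceil\log n\rceil$. For fixed $\theta$ we have $|\mathbb Ex_i'(\theta)|\le1/n$. Bernstein's inequality gives
$$\Bigl\|n^{-1}\sum_ix_i'(\theta)\Bigr\|_m\le C\bigl(\sqrt{m/n}+mM/n\bigr)\le n^{-1/7}.$$
By (3.6),
$$\Bigl\|1_\Omega\, n^{-1}\sum_ix_i'(T)\Bigr\|_q\le n^{2p/m}n^{-1/7}\le Cn^{-1/7}.$$

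*Large values.* Put
$$V(\theta)=\sum_i|x_i|1\{|x_i|>M\},\qquad b_i(\theta)=\exp\bigl(|x_i/K|^\alpha/2\bigr)1\{|x_i|>M\}.$$
For fixed $\theta$, $\mathbb Eb_i(\theta)\le2\exp\{-(M/K)^\alpha/2\}$. The function $t^\alpha$ is subadditive, and $t^q\le(Cp^{1/\alpha})^q\exp\{(t/K)^\alpha/2\}$. Therefore
$$V(\theta)^q\le(Cp^{1/\alpha})^q\sum_{\emptyset\ne S\subset\{1,\dots,n\}}\ \prod_{i\in S}b_i(\theta). \tag{3.7}$$

We claim that for each $S$ with $|S|=k$ there is a probability density $\psi_S$, depending only on $(Y_i)_{i\notin S}$, such that on $\Omega$
$$\varphi_\sigma(\theta-\breve\theta)\le2^{p/2}\exp(4k\Lambda p^{1/4})\,\psi_S(\theta). \tag{3.8}$$
For $k>p^{3/4}$ this follows from (3.6). For $k\le p^{3/4}$, let $d=n^{-1}\sum_{i\in S}s_i$. On $\Omega$,
$$\frac{|d|^2}{2\sigma^2}\le\frac{2(kp\Lambda+k^2\sqrt p\,\Lambda)}p\le4k\Lambda p^{1/4}.$$
Lemma A.2(a) with $\sigma'=\sigma$ now gives (3.8) with $\psi_S(\theta)=\varphi_{\sqrt2\sigma}(\theta-\breve\theta+d)$.

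By (3.8), Fubini's theorem and independence,
$$\mathbb E\Bigl[1_\Omega\prod_{i\in S}b_i(T)\Bigr]\le2^{p/2}\Bigl(2\exp\{4\Lambda p^{1/4}-(M/K)^\alpha/2\}\Bigr)^k\le2^{p/2}n^{-3k}.$$
The last step uses $p^{1/4}\le n^{\alpha/4}$ and $M^\alpha=n^{\alpha/3}$. The sum of $n^{-3|S|}$ over nonempty $S$ is at most $1/n$. Thus (3.7) gives $\|1_\Omega V(T)/n\|_q\le Cc^{1/\alpha}n^{-1/q}$.

Combining the two parts with (3.2),
$$\|1_\Omega N(\breve\theta,h)\|_q\le Cn^{-1/7}+Cc^{1/\alpha}n^{-1/q}.$$
Since $q\ge8$, Markov's inequality gives $\mathbb P\{\Omega,\ N(\breve\theta,h)>\varepsilon\}\le2/n$ for small $c$. A union bound over the grid finishes the proof. ∎

### 3.3 The gradient near $\breve\theta$

Let $2^{-J}\eta$ be the smallest grid radius. Define
$$T_{-1}=0,\qquad T_j=\breve\theta+\sigma_j\gamma_j,\qquad \sigma_j=2^{-j}n^{-1/2},\qquad 0\le j\le J.$$
For $R\ge1$ let $\Omega_R=\Omega\cap\{|\breve\theta|\le R\eta\}$.

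**Proposition 3.2.** *Let $p^2\le n$. Let $g_i(\theta)=g(Y_i,\theta)\in\mathbb R^p$ be centred, with $g_i(0)=0$, and put*
$$v_i(\theta,\theta')=\frac{g_i(\theta)-g_i(\theta')}{|\theta-\theta'|}.$$
*Suppose that $a^\top v_i(\theta,\theta')$ is $\alpha$-bounded, uniformly in $\theta\ne\theta'$ and $|a|=1$. Then there is an event $\mathcal B$, depending on the data and on the $\gamma_j$, such that $\mathbb P(\Omega\cap\mathcal B)\le n^{-4}$ and, for each fixed $R$,*
$$\mathbb E\Bigl[1_{\Omega_R\setminus\mathcal B}\max_{0\le j\le J}\Bigl|n^{-1}\sum_ig_i(T_j)\Bigr|^4\Bigr]\le C_R\eta^8 .$$

*Proof.* Choose $M'=\sqrt p(\log n)^C$ so that $\mathbb P\{|v_i(\theta,\theta')|>M'\}\le e^{-20\Lambda}$ for all fixed $\theta,\theta'$. Let $\mathcal B$ be the event that $|v_i(T_j,T_{j-1})|>M'$ for some $i$ and $j$.

Removing $s_i/n$ from $\breve\theta$ makes $(T_j,T_{j-1})$ independent of $Y_i$. On $\Omega$, this shifts the underlying standard normal variables by a vector of squared length at most $2|s_i|^2/(n\sigma_J)^2\le8\Lambda$. Apply Lemma A.2(b) conditionally on the data, and then Jensen's inequality. This gives
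$$\mathbb P\{\Omega,\ |v_i(T_j,T_{j-1})|>M'\}\le e^{4\Lambda}e^{-10\Lambda}\le n^{-6}.$$
Hence $\mathbb P(\Omega\cap\mathcal B)\le n^{-4}$.

Now let $v_i^\circ=v_i1\{|v_i|\le M'\}$ and $\bar v=n^{-1}\sum_i v_i^\circ$. Fix $j$ and put $m=8p(j+R^2)$ and $\lambda=\sqrt{m/n}$. For fixed $\theta,\theta',a$, the variable $x=a^\top v_i^\circ$ satisfies $|\mathbb Ex|\le Ce^{-10\Lambda}\le\lambda$. Also
$$\lambda|x|\le\lambda(M')^{1-\alpha}|x|^\alpha,\qquad \lambda(M')^{1-\alpha}\le C_Rn^{-\alpha/4}(\log n)^C\to0 .$$
Therefore $\mathbb Ee^{\pm\lambda x}\le1+C\lambda^2$, and so $\mathbb E\exp(\lambda n|a^\top\bar v|)\le2e^{Cm}$. The inequality $t^m\le m^me^t$ and (3.2) yield
$$\bigl\||\bar v(\theta,\theta')|\bigr\|_m\le C\sqrt{m/n}.$$

Apply Lemma A.2(a) with $\sigma'=n^{-1/2}$. On $\Omega_R$, the conditional law of $(T_j,T_{j-1})$ is at most $e^{Cm}$ times a deterministic probability measure. Consequently,
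$$\bigl\|1_{\Omega_R}|\bar v(T_j,T_{j-1})|\bigr\|_8\le C\eta\sqrt{j+R^2}.$$
Moreover, $\|1_{\Omega_R}|T_j-T_{j-1}|\|_8\le CR2^{-j}\eta$. Outside $\mathcal B$, the maximum in the statement is at most $\sum_j|T_j-T_{j-1}|\,|\bar v(T_j,T_{j-1})|$. Hölder's inequality and summation over $j$ finish the proof. ∎

By $(E_\alpha)$, the proposition applies to the two averaged fields $\nabla Z(\theta)$ and $\int_0^1\nabla Z(t\theta)\,dt$. The inner product of the second field with $\theta$ is $Z(\theta)$. Hence
$$|\nabla Z(T_J)|=O_{\mathbb P}(\eta^2),\qquad Z(T_J)=O_{\mathbb P}(\eta^3). \tag{3.9}$$
Also $|T_J-\breve\theta|=O_{\mathbb P}(\eta^2)$ by the choice of $J$.

### 3.4 Proof of Theorem 2.1

Section 3.1 proves the first assertion. In particular, whp $\tilde\theta$ is an interior point, and (3.3) gives
$$\tilde\theta-\breve\theta=\nabla D(\tilde\theta)+\nabla Z(\tilde\theta).$$
Choose a grid radius $h\le2|\tilde\theta-\breve\theta|+2|T_J-\breve\theta|+\eta^2$ such that $B(\breve\theta,h)$ contains $\tilde\theta$ and $T_J$. Proposition 3.1 with $\varepsilon=1/24$ and (3.4) give whp
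$$|\tilde\theta-\breve\theta|\le K|\tilde\theta|^2+|\nabla Z(T_J)|+h/4\le\tfrac12|\tilde\theta-\breve\theta|+O_{\mathbb P}(\eta^2).$$
So $\mathcal E_F=O_{\mathbb P}(\sqrt n\,\eta^2)=O_{\mathbb P}(p/\sqrt n)$.

It follows that $h$ and $\sup_{B(\breve\theta,h)}|\nabla Z|$ are both $O_{\mathbb P}(\eta^2)$. Hence $Z(\tilde\theta)=Z(T_J)+O_{\mathbb P}(\eta^4)$. By (3.3) and (3.9),
$$2L(\tilde\theta)-|\xi|^2=-n|\tilde\theta-\breve\theta|^2+2n(D+Z)(\tilde\theta)=O_{\mathbb P}(n\eta^3).$$
This is the Wilks bound. ∎

### 3.5 Proof of Theorem 2.2

*Localization.* Let $r=n^{-1/8}$. Use (3.5) outside $B(r)$ and the bound $|L|=O_{\mathbb P}(p)$ on $B(\eta)$. Whp,
$$\Pi(|\theta|>r\mid\boldsymbol Y)\le(K/\eta)^p\exp\{O_{\mathbb P}(p)-n^{3/4}/(4K)\}\le n^{-10}.$$
Since $\Theta$ is bounded, this mass is negligible in every assertion of the theorem.

Put $\tilde D(\theta)=D(\theta)\{1-\chi(|\theta|/r-1)\}$. Then $\tilde D=D$ on $B(r)$, and everywhere $|\nabla\tilde D|\le C|\theta|^2$ and $\|\nabla^2\tilde D\|\le Cr$. Define
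$$W(v)=n(Z+\tilde D)(\breve\theta+v/\sqrt n)+\text{const},\qquad A=\{v:|\breve\theta+v/\sqrt n|\le r\}.$$
The posterior of $v=\sqrt n(\theta-\breve\theta)$, conditioned on $A$, has density proportional to $\varphi\, e^W1_A$.

*Moments of $W$.* In the rest of this proof, $L^k$ norms refer to the Gaussian variables, with the data fixed. Work on the event of Proposition 3.1 with a sufficiently small constant $\varepsilon$. Taking $h=\eta$ there gives $\|\|\nabla^2W\|\|_q\le2\varepsilon$.

We apply Lemma A.2(c) first to $|\nabla W|$ and then to $W$, as in Adamczak and Wolff (2015). The number $\tau=\||\nabla W|\|_4$ is finite, and the constant in $W$ can be chosen so that $\mathbb E_\gamma W=0$. Then
$$\bigl\||\nabla W|\bigr\|_k\le\tau+C\varepsilon\sqrt k,\qquad \|W\|_k\le C\sqrt k\,\bigl\||\nabla W|\bigr\|_k,\qquad 2\le k\le q. \tag{3.10}$$

Note that $\nabla W(\gamma_0)=\sqrt n\,\nabla(Z+\tilde D)(T_0)$. Use Proposition 3.2 outside $\mathcal B$. On $\mathcal B$, use the Cauchy–Schwarz inequality and (3.10) with $k=8$. This gives
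$$\tau^4\le O_{\mathbb P}(n^2\eta^8)+(\tau+C\varepsilon)^4\,\mathbb P(\mathcal B\mid\boldsymbol Y)^{1/2}.$$
The last factor is $O_{\mathbb P}(n^{-2})$, so $\tau=O_{\mathbb P}(p/\sqrt n)$. In particular, whp $\tau\le\varepsilon$, and then
$$\|W\|_4\le C\tau,\qquad \|W\|_k\le C\varepsilon k\quad(1\le k\le q).$$

*Exponential integrability.* By Markov's inequality there is $v_0$ with $|v_0|\le2\sqrt p$ and $|W(v_0)|+|\nabla W(v_0)|\le C\varepsilon$. Let $v\in A$. By (3.4) and Proposition 3.1, $\nabla W$ oscillates by at most $C\varepsilon(|v|+\sqrt p)$ on $B(|v|+2\sqrt p)$. Integrating from $v_0$ to $v$ gives
$$|W(v)|\le C\varepsilon(p+|v|^2),\qquad v\in A.$$
For $x\ge0$ we have $e^x\le\sum_{k<4p}x^k/k!+x^{4p}e^x/(4p)!$. Take $x=4|W|$ and apply the Cauchy–Schwarz inequality to the last term. For small $\varepsilon$,
$$\mathbb E_\gamma\bigl[e^{4|W|}1_A\bigr]\le\sum_{k<4p}(C\varepsilon)^k+(C\varepsilon)^{4p}\Bigl(\mathbb Ee^{C\varepsilon(p+|\gamma|^2)}\Bigr)^{1/2}\le3 .$$

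*Conclusion.* Whp $A\supset B(n^{3/8}/2)$, so $\mathbb P_\gamma(\gamma\notin A)\le\exp(-c_1n^{3/4})$. Thus
$$\|e^W1_A-1\|_2\le\|W\|_4\,\|e^{|W|}1_A\|_4+\mathbb P_\gamma(\gamma\notin A)^{1/2}=O_{\mathbb P}(p/\sqrt n).$$
The same bound holds after $e^W1_A$ is normalized to have mean one. This proves the bound on $\mathcal E_B$.

The functions $v_j$, $v_jv_k$ ($j<k$) and $(v_j^2-1)/\sqrt2$ are centred and orthonormal under $\varphi$. Bessel's inequality therefore bounds the errors in the mean and in the matrix of second moments, and hence in the covariance. Pinsker's inequality for two normal laws gives the last assertion. ∎

### 3.6 Proof of Theorem 2.3

Write $u=\sqrt n\,\theta$ and $\Delta=n\eta^3\to0$. Put
$$w_i(\theta)=\ell(Y_i,\theta)-s_i^\top\theta+|\theta|^2/2,\qquad V=\sum_iw_i .$$
For $|\theta|\le1/K$, the variable $w/|\theta|^2$ is $\alpha$-bounded and $|\mathbb Ew|\le C|\theta|^3$. Correct specification gives $\mathbb Ee^{\ell(Y,\theta)}\le1$ on $\Theta$.

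The posterior density of $u$ is proportional to $\varphi(u-\xi)e^V1_\Theta$. So it suffices to show that
$$\int\varphi(u-\xi)\,|e^V1_\Theta-1|\,du\to0\quad\text{in probability}.$$
We work on $\Omega'=\Omega\cap\{|\xi|\le R\sqrt p/4\}$. We let first $n$ and then $R$ tend to infinity.

*Step 1: $|\theta|\ge n^{-1/4}$.* This is a Hellinger argument in the style of Wong and Shen (1995). On $\Theta$ we have $\|\ell(Y,\theta)\|_2\ge c_1|\theta|$. This follows from $\operatorname{Var}s=I$ for small $\theta$, and from $(\mathcal L)$ otherwise. Also $\|\ell\|_4\le|\mathbb E\ell|+C|\theta|\le C\|\ell\|_2$. The Paley–Zygmund inequality gives
$$\mathbb Ee^{\ell/2}\le1-\tfrac12\mathbb E(e^{\ell/2}-1)^2\le1-c_1|\theta|^2 .$$
Hence $\mathbb P\{L(\theta)\ge-c_1n|\theta|^2\}\le\exp(-c_1n|\theta|^2/2)$.

By (3.1), (3.2) and (3.4), whp $L-\mathbb EL$ is $n^C$-Lipschitz on $B(K)$. Cover $\Theta\cap\{|\theta|\ge n^{-1/4}\}$ by $n^{Cp}$ compact subsets, so small that this function varies by at most one on each. In each subset pick a maximizer of $\mathbb EL$. Since $p\log n=o(\sqrt n)$, a union bound shows that whp $L\le1-c_1\sqrt n$ throughout the region. Now $\varphi(u-\xi)e^V\le e^L$, and the region has $u$-volume at most $n^{Cp}$. Its contribution therefore tends to zero.

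*Step 2: a consequence of normalization.* Let $|\theta|\le n^{-1/4}$. Put
$$\mathcal I=\{|s|^2\le p\Lambda\},\qquad y=s^\top\theta-|\theta|^2/2,\qquad k(w)=e^w-1-w\ge0 .$$
Then $|y|\le1$ on $\mathcal I$, and $\mathbb P(\mathcal I^c)\le n^{-4}$. A Taylor expansion of $e^y$, with $\operatorname{Var}s=I$, gives
$$\mathbb E[e^y(1+w)1_{\mathcal I}]=1+O(|\theta|^3+n^{-2}).$$
Subtracting this from $\mathbb E[e^{y+w}1_{\mathcal I}]\le1$ yields
$$\mathbb E[k(w)1_{\mathcal I}]\le C(|\theta|^3+n^{-2}). \tag{3.11}$$
In particular $\mathbb E[1_\Omega e^V]\le2\exp(Cn|\theta|^3)\le2e^{|u|^2/32}$.

On $\Omega'$ we have $|u-\xi|\ge3|u|/4$ whenever $|u|\ge R\sqrt p$. So the expected integral of $1_{\Omega'}\varphi(u-\xi)e^V$ over $R\sqrt p\le|u|\le n^{1/4}$ is at most
$$2(2\pi)^{-p/2}\int_{|u|\ge R\sqrt p}e^{-|u|^2/4}du\le2\bigl(2e^{-R^2/8}\bigr)^p .$$
This tends to zero as $R\to\infty$, uniformly in $p$. It also bounds the Gaussian mass of $\{|u|\ge R\sqrt p\}$.

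*Step 3: $|u|\le R\sqrt p$.* Put
$$w_i^\circ=w_i1\{|w_i|\le\eta\},\qquad V^\circ=\sum_iw_i^\circ,\qquad b_i=(1+e^{w_i})1\{|w_i|>\eta\}1_{\mathcal I_i}.$$
Here $\mathbb P(|w|>\eta)\le n^{-10}$, so (3.11) gives $\mathbb Eb_i\le C_R\eta^3$. Also $|\mathbb Ew^\circ|\le C_R\eta^3$ and $\mathbb Ew^2\le C_R\eta^4$. It follows that
$$\mathbb Ee^{\pm w^\circ/\eta}\le1+C_R\eta^2,\qquad \mathbb E\bigl[e^{w\pm w^\circ/\eta}1_{\mathcal I}\bigr]\le\mathbb Ee^{(1\pm1/\eta)w^\circ}+\mathbb Eb\le1+C_R\eta^2 .$$
Since $\sqrt\Delta/\eta=p/\sqrt\Delta$, Markov's inequality gives
$$\mathbb E\bigl[1_\Omega(1+e^V)1\{|V^\circ|>\sqrt\Delta\}\bigr]\le4\exp\bigl(C_Rp-p/\sqrt\Delta\bigr).$$
The ball has volume at most $(5R)^p$, and $\varphi\le1$. So the points with $|V^\circ|>\sqrt\Delta$ contribute $o_{\mathbb P}(1)$.

At any other point let $S=\{i:|w_i|>\eta\}$. If $S$ is empty, then $|e^V-1|\le2\sqrt\Delta$. Otherwise $1+e^V\le e\prod_{i\in S}b_i$ on $\Omega$.

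To separate these factors from $\xi$, let $t_0=2R\sqrt p$ and define
$$\psi(v)=\varphi(v)\ \text{ for }|v|\le t_0,\qquad \psi(v)=(2\pi)^{-p/2}e^{-t_0|v|+t_0^2/2}\ \text{ for }|v|>t_0 .$$
The function $\log\psi$ is $t_0$-Lipschitz. For $|v|>t_0$ we have $t_0|v|-t_0^2/2\ge R\sum_j|v_j|$, so $\int\psi\le2$. Let $\xi_{-S}=n^{-1/2}\sum_{i\notin S}s_i$. Since $t_0\sqrt{p\Lambda/n}\le1$, on $\Omega'$
$$\varphi(u-\xi)=\psi(u-\xi)\le e^{|S|}\psi(u-\xi_{-S}).$$
Sum over nonempty $S$ and use independence. The expected contribution is at most $2e\{(1+eC_R\eta^3)^n-1\}=O(\Delta)$, which tends to zero. ∎

### 3.7 Proof of Theorem 2.4

Let $\varrho(x)=\chi(2-20|x|)$. This function equals $1$ on $B(0.05)$, vanishes outside $B(0.1)$, and has Hessian bounded by an absolute constant.

Take $\Theta=B(1)$ and $Y=(G,Q)$ with independent components. Under $P_\theta$, let $G\sim\mathcal N(\theta,I)$, and let $Q$ have density proportional to $\exp\{n\varrho(\cdot-\theta)\}$ on $B(2)$. The normalizing constant does not depend on $\theta\in\Theta$. Under $P$, let $G\sim\mathcal N(0,I)$ and let $Q$ be uniform on $\{0.4\le|x|\le0.8\}$. Then, $P$-a.s.,
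$$\ell(Y,\theta)=G^\top\theta-|\theta|^2/2+n\varrho(Q-\theta).$$

The last term vanishes for $|\theta|\le0.3$. For any fixed $\theta$ we have $\mathbb P(|Q-\theta|\le0.1)\le2\cdot8^{-p}$. So the expectation of the last term and its Hessian are $O(n8^{-p})$. This proves $(\mathcal L_0)$ and $(\mathcal L)$. Further, $s=G$ and
$$\|X(\theta)\|\le Cn\,1\{|Q-\theta|\le0.1\}+Cn8^{-p}.$$
This proves $(E_\alpha)$ once $p\ge(Cn)^\alpha$. It also proves the moment claim in Remark 2.3.

On $B(0.3)$ we have $L\le|\xi|^2/2=o_{\mathbb P}(n)$. On $B(Q_1,0.05)\subset\Theta$ we have $L\ge n/2-o_{\mathbb P}(n)$. The ratio of the volumes of these balls is $6^p=e^{o(n)}$. All assertions follow. ∎

### 3.8 Proof of Theorem 2.5

Here $p\ge n^\alpha$, so quantities exponentially small in $p$ are smaller than every power of $1/n$. Write $u=\sqrt n\,\theta$ and take $\Theta=B(1)$.

*Construction.* The function $\nu(v)=\exp(5p-\pi e^{10}|v|^2)$ is a probability density on $\mathbb R^p$. It satisfies
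$$\int\sqrt\nu=(2e^{-5})^{p/2}\le e^{-2p},\qquad \{\nu>1\}\subset B(0.01\sqrt p). \tag{3.12}$$
With $t=3|u|/\sqrt p-2$, define
$$\kappa(u)=\eta^3\{\chi(t)^4+p^{-2}\}\exp\bigl[-5p\{1-\chi(t+1)\}\bigr]\le2\eta^3\le1 .$$
It has the following properties:

- $\kappa\le e^{-5p}$ for $|u|\le\sqrt p/3$;
- $\kappa\ge\eta^3p^{-2}$ for $|u|\ge2\sqrt p/3$;
- $\kappa=\eta^3(1+p^{-2})$ for $|u|\ge\sqrt p$.

Its derivatives satisfy
$$|\nabla\log\kappa|\le C\sqrt p,\qquad \|\nabla^2\log\kappa\|\le C,\qquad \|\nabla^2\kappa\|\le C\eta^3/p. \tag{3.13}$$
To see this, note that $\kappa$ varies only for $-1\le t\le1$, where $|\nabla t|^2+\|\nabla^2t\|\le C/p$. For $-1\le t\le0$, the first two $t$-derivatives of $\log\kappa$ are $O(p)$, and $\kappa\le\eta^3p^{-2}$. For $0\le t\le1$, they are $O(\sqrt p)$ and $O(p)$, while those of $\kappa$ itself are $O(\eta^3)$.

Let $F(y)=y\chi(y/p)$. Then $0\le F(y)\le\max(y,0)$, $F(y)=y$ for $y\ge p$, $|F'|\le C$ and $|F''|\le C/p$. Put
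$$y(u,z)=\log\{\kappa(u)\nu(z-u)\},\qquad f(u,z)=F(y(u,z)).$$
The function $f$ vanishes when $|u|\le\sqrt p/3$ and when $\nu(z-u)\le1$. Elsewhere $|\nabla_uy|\le C\sqrt p$ and $\|\nabla_u^2y\|\le C$. Hence $\|\nabla^2_uf\|\le C$.

Under $P_\theta$, one observation consists of $G\sim\mathcal N(\theta,I)$ and an independent Poisson process $\mathcal P$ on $\mathbb R^p$ with intensity $e^{f(u,z)}$. Take $P=P_0$, under which the intensity is one. The laws $P_\theta$ are mutually equivalent, and
$$\ell(Y,\theta)=G^\top\theta-\frac{|\theta|^2}2+\sum_{z\in\mathcal P}f(u,z)-\mu(u),\qquad \mu(u)=\int(e^{f(u,z)}-1)\,dz .$$
By (3.12), $\int_{y<p}e^y\,dz\le e^{p/2}\int e^{y/2}dz\le e^{-3p/2}$. Thus
$$(1-e^{-p})(\kappa-e^{-3p/2})\le\mu\le\kappa .$$
For $|u|\ge\sqrt p$, the function $\mu$ equals a constant $\mu_\infty=\eta^3(1+o(1))$.

*Conditions.* We have
$$-\mathbb E\ell=|\theta|^2/2+H(u),\qquad H=\int(e^f-1-f)\,dz\ge0 .$$
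This gives $(\mathcal L)$. Write $H=\kappa+\int\Gamma(y)\,dz$ with $\Gamma(y)=e^{F(y)}-1-F(y)-e^y$. Inspection of the ranges $y\le0$, $0\le y\le p$ and $y\ge p$ shows that
$$|\Gamma|+|\Gamma'|+|\Gamma''|\le Ce^{(y+p)/2}.$$
By (3.12) and (3.13),
$$\|\nabla_u^2H\|\le C\eta^3/p+Ce^{p/2}\int(p+|v|^2)\sqrt{\nu(v)}\,dv\le C\eta^3/p .$$
So the Hessian of $H$ in $\theta$ is at most $Cn\eta^3/p=C\eta$, and it vanishes for $|\theta|\le\eta/3$. This gives $(\mathcal L_0)$.

Finally, $s=G$ and $\|X(\theta)\|\le Cn(N_u+e^{-2p})$, where $N_u$ counts the points of $\mathcal P$ with $\nu(z-u)>1$. By (3.12), $N_u$ is Poisson with mean at most $e^{-2p}$. If $p\ge(Cn)^\alpha$, then
$$\mathbb E\exp\{(CnN_u)^\alpha\}\le\mathbb Ee^{pN_u}\le\exp(e^{-p}).$$
This gives $(E_\alpha)$.

*The MLE.* The union $\mathcal Z$ of the $n$ Poisson processes has intensity $n$ and is independent of $\xi\sim\mathcal N(0,I)$. We have
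$$L=\frac{|\xi|^2}2-\frac{|u-\xi|^2}2+\sum_{z\in\mathcal Z}f(u,z)-n\mu(u),\qquad 0\le n\mu\le2\Delta=o(p).$$
For large $p$, the volume of $B(t\sqrt p)$ lies between $(4t)^p$ and $(4.2t)^p$. So the following hold whp:

- $0.97\sqrt p\le|\xi|\le1.03\sqrt p$;
- some $z_0\in\mathcal Z$ lies within $0.3\sqrt p$ of $\xi$;
- no point of $\mathcal Z$ lies within $0.2\sqrt p$ of $\xi$.

Then $|z_0|\ge2\sqrt p/3$, so $f(z_0,z_0)=5p-O(\log n)$. Hence $L\ge|\xi|^2/2+4p$ at $u=z_0$. On the other hand, $L\le|\xi|^2/2$ for $|u-\xi|\le0.1\sqrt p$. This proves the bounds on $\mathcal E_W$ and $\mathcal E_F$.

*The posterior.* Condition on $\xi$ with $0.97\sqrt p\le|\xi|\le1.03\sqrt p$. The posterior of $u$ is the normalization of the measure
$$\mathsf m(du)=\varphi(u-\xi)\exp\Bigl\{\sum_{z\in\mathcal Z}f(u,z)-n\mu(u)+n\mu_\infty\Bigr\}du,\qquad |u|\le\sqrt n .$$
Define
$$U=\{\sqrt p\le|u|\le2\sqrt p\},\qquad \mathcal S=\{u\in U:\operatorname{dist}(u,\mathcal Z)\le0.01\sqrt p\}.$$
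The exponent in $\mathsf m$ vanishes on $U\setminus\mathcal S$, so $\mathsf m(U\setminus\mathcal S)\le1$. The Poisson likelihood ratio has mean one, so
$$\mathbb E\,\mathsf m(U^c)\le e^{2\Delta}\,\mathbb P_\gamma(\xi+\gamma\notin U)\le e^{o(p)-c_1p}\to0 .$$
On $\mathcal S$ we use $e^{\sum f}\ge\sum(e^f-1)$. This gives
$$\mathsf m(\mathcal S)\ge\sum_{z\in\mathcal Z}g(z),\qquad g(z)=\int_U\varphi(u-\xi)(e^{f(u,z)}-1)\,du .$$
The sum has mean $n\mu_\infty\mathbb P_\gamma(\xi+\gamma\in U)=\Delta(1+o(1))$. For $u\in U$, the function $f$ depends only on $z-u$, so $g\le(2\pi)^{-p/2}\mu_\infty$. The variance $n\int g^2$ is therefore $o(\Delta^2)$. It follows that the posterior probability of $\mathcal S$ is at least $\Delta/(1+\Delta)-o_{\mathbb P}(1)$.

However,
$$\mathbb E\operatorname{vol}(\mathcal S)\le n\,(8.4)^p(0.042)^p\to0 .$$
Every law $\mathcal N(x,I)$ has density at most one, so it gives $\mathcal S$ probability at most $\operatorname{vol}(\mathcal S)$. This proves the last assertion. ∎

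### 3.9 Proof of Proposition 2.6

Add an extra point $\dagger$ to $\mathbb R^p$. Take $\Theta=B(1)$, $P=P_0$ and
$$P_\theta=e^{-|\theta|^3/3}\mathcal N(\theta,I)+\bigl(1-e^{-|\theta|^3/3}\bigr)\delta_\dagger .$$
The point $\dagger$ is never observed under $P$. Thus $\ell=Y^\top\theta-|\theta|^2/2-|\theta|^3/3$, $s=Y$ and $X\equiv0$, and the conditions hold.

Whp $\tilde\theta=t\breve\theta/|\breve\theta|$, where $t+t^2=|\breve\theta|=\eta(1+o_{\mathbb P}(1))$. Hence $\mathcal E_F=\sqrt n\,t^2$ and $\mathcal E_W=nt^4+2nt^3/3$. This gives the first two bounds.

Let $a=p+|\xi|^2$, and put $A_-=\{|u|^2\le a-\sqrt p\}$ and $A_+=\{|u|^2\ge a+\sqrt p\}$. Conditionally on $\xi$, the variable $(|\xi+\gamma|^2-a)/\sqrt{6p}$ is asymptotically standard normal. So whp both sets have $\mathcal N(\xi,I)$-probability at least $1/4$.

The posterior density of $u$ relative to $\mathcal N(\xi,I)$ is proportional to $\exp\{-|u|^3/(3\sqrt n)\}1\{|u|\le\sqrt n\}$. Its maximum on $A_+$ is at most $e^{-p/\sqrt n}$ times its minimum on $A_-$. Therefore $1-4\mathcal E_B\le e^{-p/\sqrt n}(1+4\mathcal E_B)$, which is the third bound. ∎

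## Appendix

### A.1 A bound for the oscillation of a vector field

The following is Morrey's inequality with a Gaussian weight and a constant free of the dimension.

**Lemma A.1.** *Let $g:\mathbb R^p\to\mathbb R^p$ be $C^1$ and $q=8p$. For $z,z'\in B(x,h)$,*
$$|g(z)-g(z')|\le6hN,\qquad N=\bigl(\mathbb E\|\nabla g(x+h\gamma/\sqrt p)\|^q\bigr)^{1/q}.$$

*Proof.* Let $U$ be uniform on $B(x,h)$. This ball contains a cube of side $2h/\sqrt p$. Hence the density of $U$ is at most $(\pi e/2)^{p/2}\le3^p$ times that of $x+h\gamma/\sqrt p$. For $0<t\le1$, the point $z+t(U-z)$ lies in the ball and has density at most $t^{-p}$ times that of $U$. By Hölder's inequality,
$$|g(z)-\mathbb Eg(U)|\le2h\int_0^1(3/t)^{p/q}dt\cdot N\le3hN .$$
The same bound holds for $z'$. ∎

### A.2 Some inequalities for the normal law

**Lemma A.2.** *(a) For $\sigma,\sigma'>0$ and $v,d\in\mathbb R^p$,*
$$\varphi_\sigma(v-d)\le(1+\sigma'^2/\sigma^2)^{p/2}\,e^{|d|^2/(2\sigma'^2)}\,\varphi_{\sqrt{\sigma^2+\sigma'^2}}(v).$$

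*(b) In any dimension, $\mathbb P(\gamma+d\in A)\le e^{|d|^2/2}\,\mathbb P(\gamma\in A)^{1/2}$.*

*(c) If $f$ is locally Lipschitz and $|\nabla f(\gamma)|\in L^k$ with $k\ge2$, then $f(\gamma)\in L^k$ and, with an absolute constant $C$,*
$$\|f(\gamma)-\mathbb Ef(\gamma)\|_k\le C\sqrt k\,\bigl\||\nabla f(\gamma)|\bigr\|_k .$$

*Proof.* Part (a) follows from $|v|^2/(\sigma^2+\sigma'^2)\le|v-d|^2/\sigma^2+|d|^2/\sigma'^2$. Part (b) is the Cauchy–Schwarz inequality for the Gaussian likelihood ratio. Part (c) is the Maurey–Pisier inequality; see Pisier (1986). ∎
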